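\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}

\title{Variable Projection with a BFGS Correction: When It Is Superlinear and When It Is Slower than No Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The VPLR algorithm adapts Variable Projection (VP) to large residuals by adding a BFGS-updated correction to the Gauss--Newton matrix. The BFGS formula is designed for a positive definite target, but the Hessian term that VPLR tracks is often indefinite. We ask what this does to the rate of convergence. We use the usual curvature safeguard, without which the algorithm can break down, and consider runs with bounded corrections. When the omitted term is nonsingular, we prove that from almost every initial point and matrix, convergence to a nondegenerate minimizer is Q-superlinear if and only if that term is positive definite. This condition never holds for Gaussian RBF networks with free centers and widths, or for complex exponential models. We then prove that if the two largest eigenvalues of the omitted term, relative to the Gauss--Newton matrix, have nonpositive sum, the correction almost surely freezes and convergence is strictly slower than that of uncorrected VP. Fitting one complex exponential is an instance.
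\end{abstract}

\section{Introduction}
Exponential sums, radial basis function (RBF) networks and low-rank factorizations are linear in some of their parameters. Fitting such a model to $y\in\R^m$ means solving
\[
\min_{a\in\R^d,\ c\in\R^n}\ \tfrac12\|y-\Phi(a)c\|^2 .
\]
The Variable Projection (VP) algorithm of Golub \& Pereyra \cite{gp} substitutes $c=\Phi^\dagger y$ and applies the Gauss--Newton method to
\[
R(a)=\tfrac12\|r(a)\|^2,\qquad r=P^\perp y,\qquad P^\perp=I-\Phi\Phi^\dagger .
\]
It uses either the exact Jacobian of $r$ or Kaufman's simplification \cite{kaufman}. With $\Phi_h$ the derivative of $\Phi$ in the direction $h$, these are
\[
J_{\rm Kau}h=-P^\perp\Phi_h\Phi^\dagger y,\qquad
J_{\rm GP}h=J_{\rm Kau}h-(\Phi^\dagger)^\top\Phi_h^\top r .
\]
For either choice $J$ we have $\nabla R=J^\top r$. At a minimizer $a^*$, the Gauss--Newton matrix $G=J^\top J$ omits the term
\[
T_*=H-G_*,\qquad H=\nabla^2R(a^*),\quad G_*=G(a^*).
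\]
The local convergence factor of full-step VP is the spectral radius $\nu$ of $G_*^{-1}T_*$. Local rates of VP are studied in \cite{rw,osborne,chen,cej}.

For problems with large residual, Chen et al.\ \cite{chen} proposed the VPLR algorithm, which maintains an estimate $T_k$ of $T_*$:
\begin{align}
a_{k+1}&=a_k+s_k,\qquad s_k=-\beta_k\,(G(a_k)+T_k)^{-1}\nabla R(a_k),\label{step}\\
T_{k+1}&=T_k-\frac{T_ks_ks_k^\top T_k}{s_k^\top T_ks_k}+\frac{z_kz_k^\top}{z_k^\top s_k}.\label{update}
\end{align}
Here $\beta_k$ comes from Armijo backtracking, $z_k=z(a_k,a_{k+1})$, and
\[
z(a,b)=(J(b)-J(a))^\top r(b).
\]
They report good numerical results and argue that VPLR converges faster than VP, but do not prove a rate. Formula \eqref{update} is the BFGS update, applied to the correction alone. At a minimizer the whole Hessian is positive semidefinite, but $T_*$ need not be. \emph{Does the correction still accelerate VP when $T_*$ is not positive definite?}

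The initial matrix and the case $z_k^\top s_k\le0$ are not discussed in \cite{chen}. Some provision is needed, since otherwise the line search can fail from an open set of starts (Proposition~\ref{break}). We make the standard one: $T_0\succ0$, and $T_{k+1}=T_k$ when $z_k^\top s_k\le\tau_k\|s_k\|^2$, where $0\le\tau_k\to0$. This includes $\tau_k=0$ and the cautious rule of \cite{lf}. From now on, VPLR means this safeguarded algorithm.

The secant vector $z_k$ goes back to Bartholomew-Biggs \cite{bb} and Dennis, Gay \& Welsch \cite{dgw}. Dennis, Mart\'inez \& Tapia \cite{dmt} apply BFGS to the sum $G(a_{k+1})+T_k$. This allows indefinite corrections and is locally superlinear whatever the sign of $T_*$. The closest predecessor of \eqref{update} is the method of Zhou \& Chen \cite{zc}, who keep a positive definite BFGS approximation of the omitted term and give sufficient conditions for superlinear convergence. Negative results for BFGS, such as \cite{masc,llw}, construct special objectives and starting points.

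We know of no result showing that $T_*\succ0$ is necessary. It is clear that positive definite matrices cannot converge to an indefinite one. But by the theorem of Dennis \& Mor\'e \cite{dm}, superlinear convergence only requires $T_k$ to be accurate along the steps, and the steps might avoid the negative directions of $T_*$.

Our contributions are the following. They concern runs with bounded corrections and nonsingular $T_*$. They hold for every $y$ with $J_{\rm GP}$, and for almost every $y$ with $J_{\rm Kau}$.
\begin{itemize}
\item For almost every $(a_0,T_0)$, VPLR is Q-superlinear exactly when $T_*\succ0$ (Theorem~\ref{main}). Sufficiency follows from standard BFGS theory. The new part is necessity.
\item If the two largest eigenvalues of $G_*^{-1}T_*$ have nonpositive sum, then for almost every $(a_0,T_0)$ the convergence factor of VPLR is strictly greater than $\nu$ (Theorem~\ref{slow}).
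\item The model itself can force these outcomes at every residual size. The condition $T_*\succ0$ always fails for Gaussian RBF networks and holomorphic models, and Theorem~\ref{slow} covers every holomorphic model with one complex nonlinear parameter.
\end{itemize}

Section~\ref{s2} contains the convergence analysis. Section~\ref{s3} examines the sign of $T_*$ in separable problems, Section~\ref{s4} treats two models, and Section~\ref{s5} concludes.

\section{Convergence Analysis of the VPLR Algorithm}\label{s2}
We first fix the setting. The matrix $\Phi$ is real analytic on a connected open set $\Omega\subset\R^d$. The set $U$ where it has full column rank is nonempty, and $R$ is not constant on $U$. The step length $\beta_k$ is the first of $1,\gamma,\gamma^2,\dots$ for which $a_{k+1}\in U$ and
\[
R(a_{k+1})\le R(a_k)+\sigma\nabla R(a_k)^\top s_k,
\]
where $0<\gamma<1$ and $0<\sigma<1/2$. A step is \emph{full} if $\beta_k=1$ and \emph{updating} if \eqref{update} is applied. A \emph{run} is an infinite sequence $(a_k,T_k)$ generated by VPLR with $\nabla R(a_k)\neq0$. All $T_k$ are positive definite. Null sets refer to Lebesgue measure on pairs $(a,T)$ with $T$ symmetric.

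A stationary point $a^*\in U$ is a \emph{regular minimizer} if $H\succ0$, $G_*\succ0$ and $T_*$ is nonsingular. Near such a point we use affine coordinates in which
\[
a^*=0,\qquad H=I .
\]
This preserves \eqref{step}, \eqref{update} and the line search, and changes $\tau_k$ by a bounded factor. We can write $\nabla R(a)=\hat H(a)a$ and $z(a,b)=Z(a,b)(b-a)$ with smooth $\hat H$ and $Z$, where $\hat H(0)=I$ and $Z(0,0)=T_*$. The last equality holds for both Jacobians, because
\[
z(a,b)=\nabla R(b)-\nabla R(a)-J(a)^\top(r(b)-r(a)),\qquad J^\top J_{\rm GP}=G .
\]
Put $Z_k=Z(a_k,a_{k+1})$, $E_k=T_k-T_*$, and
\[
\rho_k=\|a_k\|,\quad v_k=\frac{a_k}{\rho_k},\quad
\eta_k=\frac{\rho_{k+1}}{\rho_k},\quad u_k=-\frac{s_k}{\rho_k}=v_k-\eta_kv_{k+1}.
\]
Q-superlinear convergence means $\eta_k\to0$.

\subsection{Basic properties of the iteration}
Since $G_*\succ0$ and $T_k\succ0$, the vectors $u_k$ are bounded near $a^*$. Thus \eqref{step} gives
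\begin{equation}\label{basic}
(I+E_k)u_k=\beta_kv_k+O(\rho_k).
\end{equation}
For a full step this reads
\begin{equation}\label{full}
p_k:=E_ku_k=\eta_kv_{k+1}+O(\rho_k).
\end{equation}
Along a run converging to $a^*$, Taylor's formula and $\sigma<1/2$ show that
\begin{equation}\label{accept}
u_k^\top E_ku_k\ge-o(\|u_k\|^2)\quad\Longrightarrow\quad\beta_k=1\ \text{ for large }k .
\end{equation}

Consider a full step with $T_k\preceq MI$ and with $\eta_k+\rho_k$ small in terms of $M$. Then $\|u_k\|$ is close to $1$ and $T_ku_k$ is close to $T_*u_k$. Since $T_*$ is nonsingular and $u_k^\top T_ku_k\ge\|T_ku_k\|^2/M$, there is $\alpha=\alpha(M)>0$ such that
\begin{equation}\label{curv}
u_k^\top T_ku_k,\quad u_k^\top T_*u_k,\quad u_k^\top Z_ku_k\ \ge\ \alpha .
\end{equation}
These three numbers differ by $O(\eta_k+\rho_k)$. In particular, the step is updating once $\tau_k$ is small. Expanding \eqref{update}, with $w_k=T_*u_k/(u_k^\top T_*u_k)$, gives
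\begin{equation}\label{expand}
E_{k+1}-E_k=-p_kw_k^\top-w_kp_k^\top+(u_k^\top p_k)w_kw_k^\top+O(\eta_k^2+\rho_k).
\end{equation}

The next two lemmas allow us to discard null sets at any iteration. With $s=b-a$, define
\[
\chi(a,b)=s^\top z(a,b)+s^\top\partial_az(a,b)\,s .
\]
Call $y$ \emph{admissible} if $\chi\ne0$ almost everywhere on $U\times U$.

\begin{lemma}\label{adm}
For $J_{\rm GP}$, every $y$ with nonconstant $R$ is admissible. For $J_{\rm Kau}$, every $y$ outside the zero set of a nonzero quadratic form is admissible.
\end{lemma}
\begin{proof}
After multiplication by powers of $\det\Phi^\top\Phi$ at $a$ and at $b$, the function $\chi$ is analytic on $\Omega\times\Omega$. So it suffices to show $\chi\not\equiv0$. For the same reason, $R$ is not constant on any ball.

Suppose $\chi\equiv0$, and let $\ell(t)=a+th$ be a segment in a ball contained in $U$. For fixed $t'$, the function $\zeta(t)=h^\top z(\ell(t'-t),\ell(t'))$ satisfies $t(\zeta-t\zeta')=0$, so it is linear. Hence
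\begin{equation}\label{affine}
t\mapsto r(\ell(t'))^\top J(\ell(t))h\quad\text{is affine for every }t'.
\end{equation}
For $J_{\rm GP}$, put $x(t)=r(\ell(t))$. Then $x'''(t)$ is orthogonal to all values of $x$. It also lies in their span, so $x'''=0$. A polynomial curve on the sphere $\|x\|^2=y^\top x$ is constant. Thus $R$ is constant on the ball, a contradiction.

For $J_{\rm Kau}$, each $\chi(a,b)$ is a quadratic form in $y$. Suppose all these forms vanish, and put $X(t)=P^\perp(\ell(t))$. Summing \eqref{affine} over an orthonormal basis of vectors $y$ shows that $\frac12\tr(X(t')X'(t))$ is affine in $t$. The Frobenius norm of $X$ is constant, so the same argument makes $X$ constant, again a contradiction. Hence some $\chi(a,b)$ is a nonzero form in $y$.
\end{proof}

\begin{lemma}\label{null}
Let $y$ be admissible and let $\mathcal N$ be a null set. For almost every $(a_0,T_0)$, no iterate $(a_k,T_k)$ belongs to $\mathcal N$.
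\end{lemma}
\begin{proof}
Each step applies one of countably many smooth maps, indexed by the step length $\beta$ and by whether the step is updating. It suffices to show that each has an invertible differential almost everywhere. Preimages of null sets are then null, by the inverse function theorem.

For a step without update and fixed $a$, the Jacobian determinant is rational in $T$. It tends to $1$ along $T=tI$, $t\to\infty$, so it is nonzero almost everywhere.

For an updating step, put $s=b-a$ and $q(a,b)=-\beta\nabla R(a)-G(a)s$. The manifolds
\[
\mathcal M=\{(a,b,T):s\ne0,\ Ts=q\},\qquad
\mathcal M_+=\{(a,b,T):s\ne0,\ Ts=z\}
\]
have the same dimension as the space of pairs $(a,T)$. The step is a composition of three maps. The first, $(a,T)\mapsto(a,b,T)\in\mathcal M$, is a local diffeomorphism. The second adds $zz^\top/(z^\top s)-qq^\top/(q^\top s)$ to $T$. This translation depends only on $(a,b)$, so it is a local diffeomorphism into $\mathcal M_+$.

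The third map is $(a,b,T)\mapsto(b,T)$ on $\mathcal M_+$. It is singular exactly where $\det(T+\partial_az)=0$. For fixed $(a,b)$, this determinant is a polynomial on the affine space $\{T:Ts=z\}$. Along the line $T+t(I-ss^\top/\|s\|^2)$, its coefficient of $t^{d-1}$ is $\chi(a,b)/\|s\|^2$. By admissibility and Fubini's theorem, the singular set is null.
\end{proof}

\subsection{An exact condition for superlinear convergence}
We first show that superlinear convergence forces the corrections to converge. For classical BFGS, convergence of the matrices is a theorem of Ge \& Powell \cite{gepowell}. There the target is positive definite and provides a norm in which to measure the error. Here it does not, so we measure only a Schur complement of the error.

\begin{lemma}\label{length}
For every $\bar T\succeq0$ there are $\delta,C>0$ with the following property. If the steps $i,\dots,l$ are full and updating, and
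\[
\omega:=\|T_i-\bar T\|+\rho_i+\max_{i\le k\le l}\eta_k\le\delta,
\]
then $\sum_{k=i}^l(\eta_k+\rho_k)\le C\omega$.
\end{lemma}
\begin{proof}
Let $\bar E=\bar T-T_*$ and $K=\ker\bar E$. If $K=\{0\}$, then \eqref{full} contradicts the hypothesis for small $\delta$. Otherwise, for $0\ne x\in K$,
\[
x^\top T_*x=x^\top\bar Tx\ge\|\bar Tx\|^2/\|\bar T\|=\|T_*x\|^2/\|\bar T\|>0 .
\]
So the compression $\Theta$ of $T_*$ to $K$ is positive definite.

Take a small $\varepsilon$, and $\delta\le\varepsilon$. Suppose that $\|E_k-\bar E\|\le\varepsilon$ for $i\le k\le j$, where $j\le l$. The constants below do not depend on $\varepsilon$, $i$ or $j$. With respect to $K\oplus K^\perp$, write
\[
E_k=\begin{pmatrix}X_k&Y_k\\Y_k^\top&D_k\end{pmatrix},\qquad
S_k=X_k-Y_kD_k^{-1}Y_k^\top,
\]
with $S_k=E_k$ if $K=\R^d$. By \eqref{expand}, $Y_k=O(\varepsilon)$ and $D_k^{-1}=O(1)$ for $k\le j+1$.

Let $x_k$ be the component of $u_k$ in $K$. Since $\bar Eu_k=O(\varepsilon)$, both $u_k$ and $v_k$ equal $x_k+O(\varepsilon)$ for $k\le j$. Block elimination in $E_ku_k=p_k$ gives
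\begin{equation}\label{Sx}
S_kx_k=p_k^K-Y_kD_k^{-1}p_k^{K^\perp}=p_k^K+O(\varepsilon\eta_k+\rho_k).
\end{equation}
The derivative of the Schur complement differs by $O(\varepsilon)$ from the map that extracts the upper left block. So \eqref{expand} and \eqref{Sx} yield
\[
S_{k+1}=Q_k^\top S_kQ_k+O(\varepsilon\eta_k+\rho_k),\qquad
Q_k=I-\frac{x_kx_k^\top\Theta}{x_k^\top\Theta x_k}.
\]

Put $\hat S_k=\Theta^{-1/2}S_k\Theta^{-1/2}$ and $\hat x_k=\Theta^{1/2}x_k$. With $|\hat S_k|$ the matrix absolute value, define
\[
\varphi_k=\tr|\hat S_k|,\qquad m_k=\hat x_k^\top|\hat S_k|\hat x_k/\|\hat x_k\|^2 .
\]
In these variables $Q_k^\top S_kQ_k$ becomes $\Pi\hat S_k\Pi$, where $\Pi$ is the orthogonal projector onto $\hat x_k^\perp$. Splitting $\hat S_k$ into positive and negative parts shows that the nuclear norm of $\Pi\hat S_k\Pi$ is at most $\tr(\Pi|\hat S_k|\Pi)=\varphi_k-m_k$. Therefore
\begin{equation}\label{pot}
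m_k\le\varphi_k-\varphi_{k+1}+O(\varepsilon\eta_k+\rho_k).
\end{equation}

We now use the fact that $p_k$ points along the next error. For $k<j$, relations \eqref{full}, \eqref{Sx} and $S_{k+1}-S_k=O(\eta_k+\rho_k)$ give
\[
x_{k+1}^\top S_kx_k=(1+O(\varepsilon))\eta_k+O(\rho_k),\qquad
\|S_kx_{k+1}\|=O(\eta_k+\eta_{k+1}+\rho_k).
\]
By the Cauchy--Schwarz inequality,
\[
(x_{k+1}^\top S_kx_k)^2\le(\hat x_k^\top|\hat S_k|\hat x_k)\,(\hat x_{k+1}^\top|\hat S_k|\hat x_{k+1}),
\]
and the last factor is $O(\|S_kx_{k+1}\|)$. Hence
\[
\eta_k\le C_1\sqrt{m_k(\eta_k+\eta_{k+1}+\rho_k)}+C_1\rho_k
\le\tfrac14(\eta_k+\eta_{k+1})+C_2(m_k+\rho_k).
\]
Let $N=\sum_{k=i}^j\eta_k$. Sum over $i\le k<j$, using \eqref{pot}, $\varphi_i=O(\omega)$ and $\sum_{k=i}^j\rho_k\le2\rho_i$. We obtain
\[
N\le(\tfrac12+C_3\varepsilon)N+C_3\omega .
\]
Fix $\varepsilon$ with $C_3\varepsilon\le1/4$. The asserted bound then holds up to the index $j$. By \eqref{expand}, $\|E_{j+1}-\bar E\|=O(\omega)$, which is at most $\varepsilon$ if $\delta$ is small. Induction on $j$ completes the proof.
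\end{proof}

\begin{lemma}\label{limit}
If a run with bounded corrections converges Q-superlinearly to a regular minimizer, then its steps are eventually full and updating, and $T_k$ converges.
\end{lemma}
\begin{proof}
Let $T_k\preceq MI$. For an updating step,
\[
\det T_{k+1}/\det T_k=u_k^\top Z_ku_k/u_k^\top T_ku_k .
\]
By \eqref{curv}, a late full step is updating and changes $\log\det T_k$ by $O(\eta_k+\rho_k)$. For a late step with $\beta_k\le\gamma$, relations \eqref{basic} and $u_k=v_k+o(1)$ give
\[
u_k^\top Z_ku_k-u_k^\top T_ku_k=1-\beta_k+o(1)\ge(1-\gamma)/2 .
\]
This step is also updating, and it multiplies the determinant by at least $1+(1-\gamma)/(4M)$.

Suppose infinitely many steps are not full. The sums of $\eta_k+\rho_k$ over the blocks of full steps between them tend to zero. Indeed, any sequence of blocks has a subsequence whose initial matrices converge to some $\bar T\succeq0$, and Lemma~\ref{length} applies to it with $\omega\to0$. It follows that $\det T_k$ is unbounded, a contradiction.

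Thus all late steps are full and updating. Lemma~\ref{length}, applied at an accumulation point of $(T_k)$, gives $\sum_k(\eta_k+\rho_k)<\infty$. By \eqref{expand}, $T_k$ converges.
\end{proof}

The next lemma shows that an error cannot stably avoid the directions in which the limiting correction is wrong. Its proof adapts the invariant cone argument of stable manifold theory \cite{shub} to the normalized errors $v_k$.

\begin{lemma}\label{thin}
Suppose $T_*$ has a negative eigenvalue. For every $\bar T\succeq0$ there is $\varepsilon>0$ such that the following set $\Sigma(\bar T)$ is null: the pairs $(a_0,T_0)$ with $T_0\succ0$ from which the iteration with only full, updating steps satisfies
\[
0<\rho_k\le\varepsilon,\qquad\eta_k\le\varepsilon,\qquad\|T_k-\bar T\|\le\varepsilon\qquad\text{for all }k\ge0 .
\]
\end{lemma}
\begin{proof}
The matrix $\bar E=\bar T-T_*$ is nonzero. Let $\Pi$ be the orthogonal projector onto its range. By \eqref{full}, $\|\Pi v_k\|=O(\varepsilon)$ on these orbits. If $\Pi=I$, the set is empty for small $\varepsilon$, so assume $\Pi\neq I$.

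Take two such orbits, the second marked by primes, and put
\[
\delta_k=\|v_k-v_k'\|,\qquad\Delta_k=|\rho_k-\rho_k'|+\|T_k-T_k'\| .
\]
We claim that, for small $\kappa$ and then small $\varepsilon$, the conditions
\begin{equation}\label{cone}
\delta_k>0,\qquad\|\Pi(v_k-v_k')\|\ge\delta_k/2,\qquad\Delta_k\le\kappa\delta_k
\end{equation}
pass from $k$ to $k+1$, with $\delta_{k+1}\ge2\delta_k$.

Let $x=\eta_kv_{k+1}$, $x'=\eta_k'v_{k+1}'$ and $w=x-x'$. The exact step equation is
\[
(G(a_k)+T_k)x=(G(a_k)+T_k-\hat H(a_k))v_k .
\]
Subtract its primed version and use $\|a_k-a_k'\|\le\Delta_k+\varepsilon\delta_k$. This gives
\[
(I+\bar E)w=\bar E(v_k-v_k')+O\big(\varepsilon\|w\|+(\varepsilon+\kappa)\delta_k\big).
\]
Since $\bar E$ is invertible on its range, \eqref{cone} implies $\delta_k=O(\|w\|)$ for small $\kappa$ and $\varepsilon$. Applying $I-\Pi$ then gives $\|(I-\Pi)w\|\le\|w\|/10$, after decreasing $\kappa$ and $\varepsilon$. Fix such a $\kappa$.

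We have $\eta_k-\eta_k'=w^\top(x+x')/(\eta_k+\eta_k')$. The vector $(x+x')/(\eta_k+\eta_k')$ is a convex combination of $v_{k+1}$ and $v_{k+1}'$, so its $\Pi$-component is $O(\varepsilon)$. Hence $|\eta_k-\eta_k'|\le\|w\|/5$. The identity
\[
\eta_k(v_{k+1}-v_{k+1}')=w-(\eta_k-\eta_k')v_{k+1}'
\]
now yields
\[
\tfrac45\|w\|\le\eta_k\delta_{k+1}\le\tfrac65\|w\|,\qquad
\eta_k\|\Pi(v_{k+1}-v_{k+1}')\|\ge\tfrac7{10}\|w\| .
\]
This proves the first two conditions at $k+1$, and $\delta_{k+1}\ge4\|w\|/(5\varepsilon)$.

For the third, note that $\rho_{k+1}=\rho_k\|x\|$. Also, \eqref{update} is unchanged if $s_k$ and $z_k$ are replaced by $u_k=v_k-x$ and $Z(\rho_kv_k,\rho_kx)u_k$. Its denominators are then bounded below, by \eqref{curv}. Therefore
\[
\Delta_{k+1}=O(\Delta_k+\delta_k+\|w\|)=O(\|w\|).
\]
For small $\varepsilon$ we get $\Delta_{k+1}\le\kappa\delta_{k+1}$ and $\delta_{k+1}\ge2\delta_k$, as claimed.

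Since $\delta_k\le2$, no two points of $\Sigma(\bar T)$ satisfy \eqref{cone} at $k=0$. Write $v_0=\xi+\sqrt{1-\|\xi\|^2}\,e$, where $\xi=\Pi v_0=O(\varepsilon)$ and $e$ is a unit vector in $\ker\bar E$. Two points with the same $(\rho_0,T_0,e)$ and different $\xi$ would satisfy \eqref{cone}. So the Borel set $\Sigma(\bar T)$ contains at most one $\xi$ for each $(\rho_0,T_0,e)$. It is null by Fubini's theorem.
\end{proof}

\begin{theorem}\label{main}
Let $y$ be admissible and let $a^*$ be a regular minimizer.
\begin{itemize}
\item[(a)] If $T_*\succ0$, every run converging to $a^*$ has bounded corrections and converges Q-superlinearly.
\item[(b)] Otherwise, the pairs $(a_0,T_0)$ whose run has bounded corrections and converges Q-superlinearly to $a^*$ form a null set.
\end{itemize}
\end{theorem}
\begin{proof}
(a) We use two results of Byrd \& Nocedal \cite[Theorems 2.1 and 3.2]{bn} on the update \eqref{update} with a positive definite initial matrix and $z_k^\top s_k>0$.
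\begin{itemize}
\item[(i)] If $\|s_k\|^2/z_k^\top s_k$ and $\|z_k\|^2/z_k^\top s_k$ are bounded, there is $C$ such that, for every $N$, $\|T_ks_k\|\le C\|s_k\|$ for at least half of the first $N$ indices.
\item[(ii)] If $T_*\succ0$ and $\sum_k\|z_k-T_*s_k\|/\|s_k\|<\infty$, then $T_k$ is bounded and $(T_k-T_*)s_k=o(\|s_k\|)$.
\end{itemize}
Since $Z_k\to T_*\succ0$, all late steps are updating and (i) applies to them. At the indices it provides, the search direction $h_k=s_k/\beta_k$ satisfies $\|\nabla R(a_k)\|\le C'\|h_k\|$ and $-\nabla R(a_k)^\top h_k\ge\|h_k\|^2/C'$. So $\beta_k$ is bounded below there, and $R-R(a^*)$ decreases by a fixed factor. It follows that $\sum_k\rho_k<\infty$, and (ii) applies. By \eqref{accept} and \eqref{full}, $\eta_k\to0$.

(b) For each $\bar T\succeq0$, take the open ball about $\bar T$ whose radius is given by Lemma~\ref{thin}. Countably many of these balls cover the semidefinite cone. By Lemma~\ref{limit}, a run of the stated kind is eventually full and updating, and $T_k$ converges to a point of one of the balls. So the run enters a fixed countable union of null sets $\Sigma(\bar T)$. Apply Lemma~\ref{null}.
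\end{proof}

\begin{remark}
Regular minimizers are isolated, so a single null set serves for all of them. No assumption is made on the size of the residual, or on the distance from $(a_0,T_0)$ to $(a^*,T_*)$.
\end{remark}

\subsection{Comparison of the VPLR and VP algorithms}
Theorem~\ref{main} leaves room for the correction to improve the linear rate. We now give a condition under which it worsens that rate. Let $d\ge2$, and let $\mu_1\ge\dots\ge\mu_d>-1$ be the eigenvalues of $G_*^{-1}T_*$. The derivative of the full-step VP map at $a^*$ is $-G_*^{-1}T_*$. So if $\nu=\max_j|\mu_j|<1$, then VP satisfies $\limsup_k\|a_k-a^*\|^{1/k}\le\nu$ from every nearby start.

\begin{theorem}\label{slow}
Let $y$ be admissible and let $a^*$ be a regular minimizer with $\mu_1+\mu_2\le0$. Then $\nu<1$, and the following holds for almost every $(a_0,T_0)$. If the run converges to $a^*$ with bounded corrections, then $T_k$ is eventually equal to a fixed matrix $T_\infty$, and
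\[
\limsup_{k\to\infty}\|a_k-a^*\|^{1/k}=\lambda_{\max}\big(I-(G_*+T_\infty)^{-1}H\big)>\nu .
\]
\end{theorem}
\begin{proof}
Since $T_*$ is nonsingular, $\mu_2<0$ and $\nu=-\mu_d<1$. In our coordinates, $T_*$ has the eigenvalues $t_j=\mu_j/(1+\mu_j)<\mu_j$. Thus $t_2<0$ and $t_1+t_2<0$. By Theorem~\ref{main}(b), we may assume that $\eta_k\not\to0$. In Steps 1--3 we suppose that infinitely many steps are updating, and derive a contradiction.

\emph{Step 1: updates lie in a narrow cone.}
An updating step has $s_k^\top T_*s_k\ge-o(\|s_k\|^2)$, so $0<t_1<|t_2|$. Hence all late updating steps lie in a closed circular double cone $\mathcal K$ about the first eigenvector of $T_*$, with half-angle less than $\pi/4$. There is $\alpha_0>0$ such that
\begin{equation}\label{narrow}
|x^\top x'|\ge\alpha_0\|x\|\|x'\|\qquad(x,x'\in\mathcal K).
\end{equation}
For nonzero vectors, the inner product is positive exactly when they lie in the same half of $\mathcal K$.

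Let $e_k\in\mathcal K$ be the unit direction of the last updating step before step $k$. The secant equation gives $E_ke_k=o(1)$. Since $E_k\succeq-T_*$, at least $d-1$ eigenvalues of $E_k$ are at least $|t_2|$. So
\[
F_k=(I-e_ke_k^\top)E_k(I-e_ke_k^\top)=E_k+o(1)
\]
is bounded and uniformly positive definite on $e_k^\perp$ for large $k$. By \eqref{accept}, late steps are full. With $A_k=F_k(I+F_k)^{-1}$, relation \eqref{basic} becomes
\begin{equation}\label{Ak}
\eta_kv_{k+1}=A_kv_k+o(1),\qquad u_k=(I-A_k)v_k+o(1).
\end{equation}
Here $A_ke_k=0$, and the spectrum of $A_k$ on $e_k^\perp$ lies in $[\alpha_1,1-\alpha_1]$ for some $\alpha_1>0$. In particular, $\|u_k\|$ is bounded away from zero.

\emph{Step 2: $\eta_k$ is bounded away from zero.}
For some $\varepsilon>0$, there are arbitrarily large $k$ with $\eta_k\ge\varepsilon$. At such an index, \eqref{Ak} gives $e_k^\top v_{k+1}=o(1)/\varepsilon$. Since $|e_k^\top e_{k+1}|\ge\alpha_0$, the distance from $v_{k+1}$ to the line $\R e_{k+1}$ is at least $\alpha_0/2$ if $k$ is large. Hence $\eta_{k+1}\ge\alpha_0\alpha_1/4$. We may take $\varepsilon\le\alpha_0\alpha_1/4$, so induction gives
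\begin{equation}\label{orth}
\eta_k\ge\varepsilon\ \text{ for all large }k,\qquad e_k^\top v_{k+1}\to0 .
\end{equation}

\emph{Step 3: the updates stop.}
Suppose a late step $k$ is not updating. Then $e_{k+1}=e_k$, and \eqref{Ak} and \eqref{orth} give $e_{k+1}^\top u_{k+1}=o(1)$. By \eqref{narrow}, $u_{k+1}\notin\mathcal K$, so step $k+1$ is not updating either. By induction no later step is updating, contrary to our supposition.

Thus all late steps are updating and $e_{k+1}$ is parallel to $u_k$. Now \eqref{orth} says
\begin{equation}\label{two}
u_k^\top v_{k+2}\to0 .
\end{equation}
On the other hand, $(I-A_k)A_k\succeq\alpha_1A_k^2$, so \eqref{Ak} gives $\eta_ku_k^\top v_{k+1}\ge\alpha_1\eta_k^2-o(1)$. Therefore
\[
u_k^\top u_{k+1}=u_k^\top v_{k+1}-\eta_{k+1}u_k^\top v_{k+2}\ge\alpha_1\varepsilon-o(1)>0 .
\]
All late $u_k$ consequently lie in one half of $\mathcal K$, which is a closed convex cone. That half also contains $a_{k+2}=\sum_{j\ge k+2}\rho_ju_j$. By \eqref{narrow}, $u_k^\top v_{k+2}\ge\alpha_0\|u_k\|$, which contradicts \eqref{two}.

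\emph{Step 4: the rate.}
We now know that $T_k=T_\infty\succ0$ for large $k$. Steps without update satisfy $u_k^\top T_*u_k\le o(\|u_k\|^2)$, so they are eventually full by \eqref{accept}.

For any $T\succ0$, the derivative of $\Psi_T(a)=a-(G(a)+T)^{-1}\nabla R(a)$ is $A+O(\|a\|)$, uniformly in $T$, where
\[
A=I-(G_*+T)^{-1}\succ I-G_*^{-1}.
\]
The eigenvalues of $I-G_*^{-1}$ are $-\mu_j$. So the largest eigenvalue $\theta$ of $A$ exceeds $\nu$, and all its eigenvalues exceed $-\nu$. Thus $\theta$ is the only eigenvalue of maximal modulus. Every orbit of $\Psi_T$ tending to $0$ has $\limsup_k\rho_k^{1/k}\le\theta$.

Let $\Pi$ project onto the eigenspace of $\theta$. Let $\varepsilon(T)$ be a small fixed multiple of the gap between $\theta$ and the moduli of the other eigenvalues, or of $\theta$ if there are none. Consider two orbits that tend to $0$ within the ball of radius $\varepsilon(T)$, and whose initial difference is a nonzero vector in that eigenspace. Their differences $w_k$ stay in the cone $\|(I-\Pi)w\|\le\|\Pi w\|$, remain nonzero, and satisfy $\|\Pi w_{k+1}\|\ge(\theta-o(1))\|\Pi w_k\|$. So at most one of them has $\limsup_k\rho_k^{1/k}<\theta$.

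The function $\varepsilon(T)$ is Borel. By Fubini's theorem, the pairs $(a,T)$ whose orbit stays in this ball and has $\limsup_k\rho_k^{1/k}<\theta$ form a null set. By Lemma~\ref{null}, almost every run avoids it.
\end{proof}

\subsection{The update without a safeguard}
Theorems~\ref{main} and~\ref{slow}, with $\tau_k=0$, also cover runs of the unguarded algorithm on which $z_k^\top s_k$ stays positive. Accepting negative values leads to a different failure.

\begin{proposition}\label{break}
Let $a^*$ be a regular minimizer with $T_*$ indefinite, and apply \eqref{update} at every step. For every neighborhood of $a^*$ there is a nonempty open set of pairs $(a_0,T_0)$, with $a_0$ in that neighborhood and $T_0\succ0$, for which the second line search does not terminate.
\end{proposition}
\begin{proof}
For a unit vector $u$, put $z=T_*u$, $N=G_*+I-uu^\top$ and $\psi(u)=u^\top z+z^\top N^{-1}z$. If $u^\top z=0$, then $\psi>0$. If $T_*u=\mu_dG_*u$, then $\psi=\mu_d(1+\mu_d)u^\top G_*u<0$. So there is a zero $\bar u$ of $\psi$ with $\bar u^\top T_*\bar u<0$ that is a limit of points where $\psi>0$.

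Choose $q$ with $q^\top\bar u>0$ and $(q-z)^\top N^{-1}z\ne0$ at $\bar u$. For $u$ near $\bar u$, set
\[
T_0=I-uu^\top+qq^\top/(q^\top u)\succ0,\qquad a_0=t(G_*+T_0)u .
\]
For small $t>0$ the first step is full, since $u^\top(T_0-T_*)u>0$. As $t\to0$,
\[
\nabla R(a_1)/t\to g:=q-z,\qquad G(a_1)+T_1\to B:=N+zz^\top/(u^\top z).
\]
By the Sherman--Morrison formula,
\[
g^\top B^{-1}g=g^\top N^{-1}g-(g^\top N^{-1}z)^2/\psi(u).
\]
This is negative for some $u$ near $\bar u$ with $\psi(u)>0$. For that $u$ and small $t$, the second search direction is an ascent direction, and all trial points lie in a ball where $R$ is convex. No step length is accepted. These properties persist under small changes of $(a_0,T_0)$.
\end{proof}

\section{The Omitted Hessian Term in Separable Problems}\label{s3}
To apply the theorems we need the sign of $T_*$. The following formula is classical (see \cite{rw}), and we derive it for convenience. At a stationary point, let $c=\Phi^\dagger y$ and let $\Phi_{hh}$ be the second derivative of $\Phi$ along $h$. The reduced Hessian is a Schur complement of the joint Hessian:
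\[
h^\top Hh=\min_{x\in\R^n}\big\{\|\Phi_hc+\Phi x\|^2-r^\top\Phi_{hh}c-2r^\top\Phi_hx\big\}.
\]
Substitute $x=x'-\Phi^\dagger\Phi_hc$ and minimize over $x'$. The result is $\|J_{\rm Kau}h\|^2+L(h)-\|Wh\|^2$, where
\[
L(h)=r^\top(2\Phi_h\Phi^\dagger\Phi_h-\Phi_{hh})c,\qquad Wh=(\Phi^\dagger)^\top\Phi_h^\top r .
\]
Since $\|J_{\rm GP}h\|^2=\|J_{\rm Kau}h\|^2+\|Wh\|^2$, we obtain
\begin{equation}\label{Tstar}
h^\top T_*h=\begin{cases}L(h)-\|Wh\|^2&\text{for }J_{\rm Kau},\\ L(h)-2\|Wh\|^2&\text{for }J_{\rm GP}.\end{cases}
\end{equation}
The part that is quadratic in the residual is never positive, and $L$ changes sign with the residual. The data vectors $\Phi c+r$ and $\Phi c-r$ share this stationary point, so at most one of them gives $T_*\succ0$.

For complex models neither does. We regard them as real models by separating real and imaginary parts.

\begin{proposition}\label{hol}
Let $y$, $c$ and $a$ be complex and let $\Phi$ be holomorphic. Then $T_*$ is not positive definite at any stationary point. If $a$ is a single complex parameter, every regular minimizer satisfies $\mu_1+\mu_2\le0$.
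\end{proposition}
\begin{proof}
Now $L$ is the real part of a complex quadratic form, so $L(ih)=-L(h)$. By \eqref{Tstar}, the values of the form $T_*$ at $h$ and $ih$ have nonpositive sum. The map $J_{\rm Kau}$ is complex linear and $W$ is conjugate linear, so the form $G_*$ is invariant under $h\mapsto ih$. For one complex parameter it is therefore a multiple of the identity, and $\tr(G_*^{-1}T_*)\le0$.
\end{proof}

\section{EXAMPLES}\label{s4}
We evaluate \eqref{Tstar} in closed form for two standard models. In both, $y$ is assumed admissible.

\subsection{Parameter Estimation of a Complex Exponential}
Let $\phi(a)=(e^{ax_1},\dots,e^{ax_m})^\top$ with $m\ge3$ distinct real sample points. Fitting $c\phi(a)$ to $y\in\mathbb C^m$ estimates the amplitude, phase, frequency and damping of one signal. At a stationary point with $c\ne0$ we have $r^{\mathsf H}\phi'=0$. Hence $W=0$ and $L(h)=-\operatorname{Re}(h^2c\,r^{\mathsf H}\phi'')$. For both Jacobians,
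\[
\mu_1=-\mu_2=\nu=\frac{|r^{\mathsf H}\phi''|}{|c|\,\|P^\perp\phi'\|^2}.
\]
The point is a regular minimizer exactly when $0<\nu<1$. Every such value occurs, because $\phi,\phi',\phi''$ are linearly independent. Theorem~\ref{slow} gives the following.

\begin{corollary}
At every such minimizer, full-step VP converges locally with factor at most $\nu$. For almost every $(a_0,T_0)$, a VPLR run that converges to it with bounded corrections has a factor strictly greater than $\nu$.
\end{corollary}

For sums of several complex exponentials, Proposition~\ref{hol} shows that Theorem~\ref{main}(b) applies at every regular minimizer.

\subsection{Fitting Data Using a Gaussian RBF Network}
Consider a network of the type used in \cite[Section 4.3]{chen},
\[
\sum_{j=1}^nc_j\phi_j(x),\qquad\phi_j(x)=\exp(-\lambda_j\|x-\xi_j\|^2),\qquad x\in\R^q,
\]
with all centers $\xi_j$ and widths $\lambda_j>0$ free. We identify each $\phi_j$ with its vector of sampled values.

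At a minimizer with $H\succ0$, every $c_j$ is nonzero. Otherwise a direction $h$ that moves only unit $j$ would give $h^\top Hh=-\|Wh\|^2\le0$. Stationarity therefore makes $r$ orthogonal to each $\phi_j$ and to its first parameter derivatives. So $\Phi_h^\top r=0$, and \eqref{Tstar} reduces to $h^\top T_*h=-r^\top\Phi_{hh}c$.

Gaussians satisfy the heat equation, an identity also familiar from the theory of Gaussian mixtures \cite{hn}. In these parameters it reads
\[
\sum_{l=1}^q\frac{\partial^2\phi_j}{\partial\xi_{j,l}^2}
=-4\lambda_j^2\frac{\partial\phi_j}{\partial\lambda_j}-2q\lambda_j\phi_j .
\]
The right side is orthogonal to $r$. Thus the block of $T_*$ belonging to any center has trace zero, and $T_*$ cannot be positive definite. Theorem~\ref{main}(b) gives the following.

\begin{corollary}
For a Gaussian RBF network with free centers and widths, and for almost every $(a_0,T_0)$, VPLR does not converge Q-superlinearly with bounded corrections to any regular minimizer.
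\end{corollary}

Such minimizers already occur for one Gaussian on the line, sampled at four or more distinct points. There $\det T_*=-(c\,r^\top\partial_\xi\partial_\lambda\phi)^2$. The vectors $\phi$, $\partial_\xi\phi$, $\partial_\lambda\phi$ and $\partial_\xi\partial_\lambda\phi$ are independent, being $\phi$ times polynomials of degrees $0,1,2,3$. So for $c\neq0$, any small residual orthogonal to the first three but not to the fourth gives a regular minimizer.

\section{CONCLUSIONS}\label{s5}
Whether the safeguarded VPLR correction gives superlinear convergence is decided by the sign of the omitted Hessian term, whatever the size of the residual. For almost every start with bounded corrections, Q-superlinear convergence to a regular minimizer occurs exactly when that term is positive definite. Gaussian RBF networks and holomorphic models never meet this condition. When $\mu_1+\mu_2\le0$, the correction almost surely makes the asymptotic rate worse than that of VP. For such models, an update that allows indefinite corrections, such as that of \cite{dmt}, is the natural alternative.

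These results are asymptotic, so they do not conflict with the gains over finitely many iterations reported in \cite{chen}. They do not cover unbounded corrections, singular $T_*$, or unguarded runs that continue with indefinite $T_k$. The exceptional sets are null in the pair $(a_0,T_0)$, and we have not proved the same for one prescribed $T_0$. It also remains open whether R-superlinear convergence can occur with positive probability when $T_*$ is indefinite and $\mu_1+\mu_2>0$.

\end{document}
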